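\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\cqu}{c_{\mathrm{qu}}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Condition numbers of multiscale Mat\'ern interpolation by tapering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the eigenvalue bounds of Avesani, Kempf, Multerer
and Wendland for the generalized Vandermonde matrices of scaled Mat\'ern
kernels. Multiplying the kernel by a smooth cutoff at the separation distance
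turns its matrix into the identity, but changes its Fourier transform only by
a bounded factor. The bounds on the smallest and on the largest eigenvalue are
therefore the two halves of one pointwise inequality. No counting of points,
no Gershgorin discs and no estimates of Bessel functions are needed. As an
application, we bound the error caused by perturbing the multiscale system,
uniformly in the number of levels, and we show that this bound cannot be
stated with the relative Frobenius norm.
\end{abstract}

\maketitle

\section{Introduction}
Multiscale interpolation with radial basis functions (RBFs) recovers a
function from scattered data by correcting residuals on finer and finer point
sets, using narrower and narrower kernels, see \cite{FI96,Wen10}. The method
is practical because its linear systems do not become worse conditioned from
one level to the next. For the globally supported Mat\'ern kernels, this is
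the main theorem of Avesani, Kempf, Multerer and Wendland
\cite[Theorem 3.1]{AKMW}, who combine the method with samplet matrix
compression. The theorem states that all eigenvalues of the matrix of a level
with lengthscale $\delta$ are of size $\delta^{-d}$.

The proofs known to us treat the two ends of the spectrum by different
arguments. Lower bounds go back to \cite{NW91,Sch95}. The usual device is a
minorant of the kernel's Fourier transform whose matrix is diagonal or
diagonally dominant, see \cite{Sch02} and \cite[Chapter 12]{Wen05}. A
particularly short version, on the torus, is given in
\cite[Section SM1]{San26}, where such a minorant is combined with a comparison
of two lengthscales. Another short derivation \cite{WI24} starts from a
multivariate Ingham inequality, which has to be established first. Upper
bounds are commonly obtained by summing the decay of the kernel over the data
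sites. Refined estimates for both ends are found in \cite{DI19}, and a
condition number bound for all rescaled Sobolev kernels in
\cite[Proposition 4.10]{AIMW}. In \cite{AKMW}, the lower bound is quoted from
\cite{TW13}. The upper bound is proved there by applying Gershgorin's theorem,
counting the sites in annuli, estimating a modified Bessel function on each
annulus and summing the resulting series.

In this article, one comparison takes the place of both arguments. A smooth
bump function has a diagonal matrix, but its Fourier transform decays too fast
to serve as anything but a minorant. We use the \emph{product} of the bump
function and the kernel instead. Its matrix is still the identity, while its
Fourier transform is, up to constants, a minorant and a majorant at the same
time. The lower bound is then as quick as in the shortest earlier proofs, and
the upper bound requires no argument of its own. Besides the Fourier transform
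of the kernel, the proof uses only the theorems of Plancherel and Fubini and
the triangle inequality.

The ingredients are not new. Multiplying by a compactly supported positive
definite function is called \emph{tapering} in spatial statistics, and it is
known from \cite{FGN06} that a smooth enough taper preserves the decay of the
Mat\'ern spectral density. We verify this by Peetre's inequality, as is
customary for temperate weights, cp.\ \cite[Section 10.1]{Hor83}. The
comparison of two lengthscales appears in \cite[Lemma 1]{Wen10} and
\cite{San26,AIMW}. Our contribution is to taper at the separation distance and
to read off both eigenvalue bounds at once.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:cond} contains
the complete proof of \cite[Theorem 3.1]{AKMW}. Section~\ref{sec:pert}, which
is not needed for that proof, concerns the error estimate that \cite{AKMW}
derives from the theorem. We give a short proof of a version in the spectral
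norm and explain why the norm has to be changed. We close with a summary in
Section~\ref{sec:concl}.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$
for the spectral and the Frobenius norm. Integrals without a domain extend
over $\R^d$, and $\Fcal$ is the unitary Fourier transform. The letters $c$ and
$C$ stand for positive constants that may vary between formulas but never
depend on a level or on the number of levels. By $A\sim B$ we mean
$cA\le B\le CA$.

\section{Mat\'ern kernels and the multiscale method}\label{sec:setting}
Let $X=\{x_1,\dots,x_N\}$, $N\ge2$, be a set of data sites in a bounded domain
$\Omega\subset\R^d$. Its \emph{fill-distance} and \emph{separation radius} are
\[
h_{X,\Omega}:=\sup_{x\in\Omega}\min_j|x-x_j|,\qquad
q_X:=\frac12\min_{j\ne k}|x_j-x_k|,
\]
and $X$ is \emph{quasi-uniform} with constant $\cqu$ if
$q_X\le h_{X,\Omega}\le\cqu q_X$.

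For $\theta>d/2$ and $\nu:=\theta-d/2$, the \emph{Mat\'ern kernel} is
$\Phi(x)=2^{1-\nu}\Gamma(\nu)^{-1}|x|^\nu K_\nu(|x|)$, with $\Phi(0)=1$. All we
need to know about it is its Fourier representation
\begin{equation}\label{eq:matern}
\Phi(x)=\int\rho(\omega)e^{i\omega\cdot x}\,d\omega,\qquad
\rho(\omega):=\kappa\,(1+|\omega|^2)^{-\theta},
\end{equation}
where $\kappa>0$ is chosen such that $\int\rho=1$, see
\cite[Theorem 6.13]{Wen05}. For a lengthscale $\delta>0$, we put
$\Phi_\delta:=\delta^{-d}\Phi(\cdot/\delta)$ and call
$\mathbf K:=[\Phi_\delta(x_j-x_k)]_{j,k}$ the \emph{generalized Vandermonde
matrix}.

The multiscale method works with sets $X_1,X_2,\ldots\subset\Omega$, which we
assume to be quasi-uniform with a common constant $\cqu$. The set $X_\ell$
consists of $N_\ell$ sites $x_j^{(\ell)}$ and has fill-distance $h_\ell$. For a
fixed $\eta>1$, let $\delta_\ell:=\eta h_\ell$ and
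$\Phi_\ell:=\Phi_{\delta_\ell}$, and let $I_\ell$ denote interpolation on
$X_\ell$ from $\operatorname{span}\{\Phi_\ell(\cdot-x):x\in X_\ell\}$. Starting
from $s_0:=0$, a function $f$ is approximated by
\[
w_\ell:=I_\ell(f-s_{\ell-1}),\qquad s_\ell:=s_{\ell-1}+w_\ell,
\qquad\ell=1,\dots,L.
\]
The coefficients of $w_1,\dots,w_L$ solve a block lower triangular system with
right hand side $\mathbf f:=[f|_{X_\ell}]_\ell$. Its matrix $\Kcal$ has the
blocks
$\mathbf K_{\ell,\ell'}:=[\Phi_{\ell'}(x_j^{(\ell)}-x_k^{(\ell')})]_{j,k}$ for
$\ell'\le\ell$.

\section{Eigenvalue bounds for generalized Vandermonde matrices}
\label{sec:cond}
The second assertion of the following theorem is \cite[Theorem 3.1]{AKMW},
with the dependence of the upper bound on $\eta$ and $\cqu$ made explicit.

\begin{theorem}\label{thm:main}
Let $\Phi$ be the Mat\'ern kernel with $\theta>d/2$. There are constants
$m,M>0$, depending only on $d$ and $\theta$, such that for every set $X$ of
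data sites and every $\delta\ge q_X$,
\begin{equation}\label{eq:general}
M^{-1}(\delta/q_X)^{d-2\theta}\,\delta^{-d}
\le\lambda_{\min}(\mathbf K)\le\lambda_{\max}(\mathbf K)
\le m^{-1}(\delta/q_X)^{d}\,\delta^{-d}.
\end{equation}
In particular, if $X$ is quasi-uniform and $\delta=\eta h_{X,\Omega}$ with
$\eta>1$, then
\begin{equation}\label{eq:main}
\lambda_{\min}(\mathbf K)\ge M^{-1}(\eta\cqu)^{d-2\theta}\,\delta^{-d},\qquad
\lambda_{\max}(\mathbf K)\le m^{-1}(\eta\cqu)^{d}\,\delta^{-d}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a real $\psi\in C^\infty(\R^d)$ with support in the unit ball and
$\|\psi\|_{L^2}=1$. Then $p:=|\Fcal\psi|^2$ is a rapidly decreasing probability
density, so
\[
m:=\int(1+|\xi|)^{-2\theta}p(\xi)\,d\xi,\qquad
M:=\int(1+|\xi|)^{2\theta}p(\xi)\,d\xi
\]
are positive and finite. By Plancherel's theorem, the taper
\[
\chi(x):=\int p(\xi)e^{i\xi\cdot x}\,d\xi=\int\psi(y+x)\psi(y)\,dy
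\]
equals $1$ at the origin and vanishes for $|x|\ge2$.

Put $t:=\delta/q_X\ge1$ and $y_j:=x_j/q_X$, so that $|y_j-y_k|\ge2$ for
$j\ne k$. Thus $[(\chi\Phi)(y_j-y_k)]_{j,k}$ is the identity matrix. Given
$\mathbf a\in\R^N$, let $S(\omega):=|\sum_ja_je^{i\omega\cdot y_j}|^2$. By
\eqref{eq:matern}, the functions $\chi\Phi$ and $t^{-d}\Phi(\cdot/t)$ are the
Fourier integrals of $\rho*p$ and $\rho(t\,\cdot)$, respectively. Expanding
$S$ therefore gives
\begin{equation}\label{eq:forms}
|\mathbf a|^2=\int S(\omega)\,(\rho*p)(\omega)\,d\omega,\qquad
q_X^d\,\mathbf a^\intercal\mathbf K\mathbf a
=\int S(\omega)\,\rho(t\omega)\,d\omega.
\end{equation}

It remains to compare the two weights. By the triangle inequality in
$\R^{d+1}$, the numbers $|(1,\omega)|$ and $|(1,\omega-\xi)|$ differ by at most
$|\xi|$. Since both are at least $1$, neither exceeds $1+|\xi|$ times the
other. Hence
\[
(1+|\xi|)^{-2\theta}\rho(\omega)\le\rho(\omega-\xi)
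\le(1+|\xi|)^{2\theta}\rho(\omega).
\]
We integrate this against $p(\xi)$ and use
$1+|\omega|^2\le1+t^2|\omega|^2\le t^2(1+|\omega|^2)$ to obtain
\begin{equation}\label{eq:weights}
m\,\rho(t\omega)\le m\,\rho(\omega)\le(\rho*p)(\omega)
\le M\rho(\omega)\le Mt^{2\theta}\rho(t\omega).
\end{equation}
Since $S\ge0$, inserting \eqref{eq:weights} into \eqref{eq:forms} yields
\[
m\,q_X^d\,\mathbf a^\intercal\mathbf K\mathbf a\le|\mathbf a|^2
\le Mt^{2\theta}q_X^d\,\mathbf a^\intercal\mathbf K\mathbf a,
\]
which is \eqref{eq:general}, as $q_X=\delta/t$. In the quasi-uniform case, we
have $1<t\le\eta\cqu$, and \eqref{eq:main} follows because $d-2\theta<0$.
\end{proof}

The second integral in \eqref{eq:forms} is monotone in $\rho$. The theorem
thus extends, with constants depending on the kernel, to every real kernel
that is the Fourier integral of a function $\sim(1+|\omega|^2)^{-\theta}$. For
the multiscale system, we record the following consequence.

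\begin{corollary}\label{cor:blocks}
On every level, all eigenvalues of $\delta_\ell^d\mathbf K_{\ell,\ell}$ are
$\sim1$, and
$\cond_2(\mathbf K_{\ell,\ell})\le(M/m)(\eta\cqu)^{2\theta}$.
\end{corollary}

\section{Perturbation of the multiscale system}\label{sec:pert}
We now replace $\Kcal$ by an approximation, such as a compressed matrix, and
estimate the resulting error. For compactly supported kernels, a related
question is studied in \cite{LR25}. In this section, $\Omega$ has a Lipschitz
boundary, $h_{\ell+1}\le\mu h_\ell$ for a fixed $\mu\in(0,1)$, and $h_1$ is
sufficiently small. In particular, $\delta_1\le1$.

Let $\|\cdot\|_{\Phi_\ell}$ be the norm of the native space of $\Phi_\ell$ on
$\Omega$. We use three standard facts, whose constants depend only on $\Omega$
and $\theta$.
\begin{itemize}
\item[(i)] The operator $I_\ell$ is an orthogonal projection in this space,
and $\|\sum_ja_j\Phi_\ell(\cdot-x_j^{(\ell)})\|_{\Phi_\ell}^2
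=\mathbf a^\intercal\mathbf K_{\ell,\ell}\mathbf a$, see
\cite[Chapters 10 and 13]{Wen05}.
\item[(ii)] For $u\in H^\theta(\Omega)$, we have
$\|u\|_{\Phi_{\ell+1}}\le\|u\|_{\Phi_\ell}\sim
\|u\|_{L^2(\Omega)}+\delta_\ell^\theta\|u\|_{H^\theta(\Omega)}$. Indeed,
$\|u\|_{\Phi_\ell}^2$ is a fixed multiple of the minimum of
$\int|\Fcal U|^2(1+\delta_\ell^2|\omega|^2)^\theta\,d\omega$ over all
extensions $U$ of $u$, and there is an extension operator that is bounded both
in $L^2$ and in $H^\theta$, see \cite[Proposition 1]{Wen10}.
\item[(iii)] If $r\in H^\theta(\Omega)$ vanishes on $X_\ell$, then
$\|r\|_{L^2(\Omega)}\le Ch_\ell^\theta\|r\|_{H^\theta(\Omega)}$, see
\cite[Theorem 4.1]{ALT07}.
\end{itemize}
For $r=u-I_\ell u$, they give
$\|r\|_{\Phi_{\ell+1}}
\le C(h_\ell^\theta+\delta_{\ell+1}^\theta)\|r\|_{H^\theta(\Omega)}$ and
$\delta_\ell^\theta\|r\|_{H^\theta(\Omega)}\le C\|u\|_{\Phi_\ell}$. Together,
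these are the recursion estimate of Wendland \cite{Wen10},
\begin{equation}\label{eq:contraction}
\|u-I_\ell u\|_{\Phi_{\ell+1}}\le\alpha\|u\|_{\Phi_\ell},\qquad
\alpha:=C_1(\mu^\theta+\eta^{-\theta}),\quad C_1=C_1(\Omega,\theta).
\end{equation}
We assume from now on that $\alpha<1$, which is the case in which
\eqref{eq:contraction} guarantees convergence.

Following \cite{AKMW}, we let
$\Dcal:=\diag(\delta_1^d\mathbf I,\dots,\delta_L^d\mathbf I)$ and consider the
scaled matrix $\Acal:=\Dcal^{1/2}\Kcal\Dcal^{1/2}$. A block vector
$\mathbf z=[\mathbf z_\ell]_\ell$ defines the functions
\[
w_\ell[\mathbf z]:=\delta_\ell^{d/2}\sum_jz_{\ell,j}
\Phi_\ell(\cdot-x_j^{(\ell)}),\qquad
s_\ell[\mathbf z]:=w_1[\mathbf z]+\dots+w_\ell[\mathbf z],
\]
and $(\Acal\mathbf z)_\ell=\delta_\ell^{d/2}s_\ell[\mathbf z]|_{X_\ell}$. Thus
the multiscale approximation of $f$ is $s_L[\mathbf z]$, where
$\Acal\mathbf z=\mathbf b:=\Dcal^{1/2}\mathbf f$.

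\begin{lemma}\label{lem:stab}
There is a constant $C_2$, independent of $L$, such that every $\mathbf z$
satisfies
\[
|\mathbf z|+\|s_L[\mathbf z]\|_{L^2(\Omega)}\le C_2|\Acal\mathbf z|.
\]
\end{lemma}

\begin{proof}
We omit the argument $\mathbf z$ and put
$v_\ell:=I_\ell s_\ell=I_\ell s_{\ell-1}+w_\ell$. By (i) and
Corollary~\ref{cor:blocks}, the diagonal block
$\Acal_{\ell,\ell}=\delta_\ell^d\mathbf K_{\ell,\ell}$ satisfies
\begin{equation}\label{eq:norms}
\|w_\ell\|_{\Phi_\ell}^2
=\mathbf z_\ell^\intercal\Acal_{\ell,\ell}\mathbf z_\ell
\sim|\mathbf z_\ell|^2,\qquad
\|v_\ell\|_{\Phi_\ell}^2
=(\Acal\mathbf z)_\ell^\intercal\Acal_{\ell,\ell}^{-1}(\Acal\mathbf z)_\ell
\sim|(\Acal\mathbf z)_\ell|^2.
\end{equation}
Let $\sigma_\ell:=\|s_\ell\|_{\Phi_{\ell+1}}$, with $\sigma_0=0$. From
$s_\ell=(s_{\ell-1}-I_\ell s_{\ell-1})+v_\ell$, (ii) and
\eqref{eq:contraction}, we get
$\sigma_\ell\le\alpha\sigma_{\ell-1}+C|(\Acal\mathbf z)_\ell|$. Taking the
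Euclidean norm over $\ell=1,\dots,L$ shows
$(1-\alpha)|\sigma|\le C|\Acal\mathbf z|$. The claim follows, since
$|\mathbf z_\ell|\le C(\|v_\ell\|_{\Phi_\ell}+\sigma_{\ell-1})$ and
$\|s_L\|_{L^2(\Omega)}\le C\sigma_L$.
\end{proof}

\begin{theorem}\label{thm:error}
Let $f\in H^\theta(\Omega)$ and
$\varepsilon:=\|\Acal-\widehat\Acal\|_2\le1/(2C_2)$. Then
$\widehat\Acal\,\widehat{\mathbf z}=\mathbf b$ has a unique solution, and
$\widehat s_L:=s_L[\widehat{\mathbf z}]$ satisfies
\[
\|f-\widehat s_L\|_{L^2(\Omega)}
\le C(\alpha^L+\varepsilon)\|f\|_{H^\theta(\Omega)}.
\]
\end{theorem}

\begin{proof}
Let $\Acal\mathbf z=\mathbf b$. Iterating \eqref{eq:contraction} gives
$\|f-s_\ell\|_{\Phi_{\ell+1}}\le C\alpha^\ell\|f\|_{H^\theta(\Omega)}$. By
(ii), this bounds $\|f-s_L\|_{L^2(\Omega)}$ as required. By
$w_\ell=I_\ell(f-s_{\ell-1})$ and \eqref{eq:norms}, it also gives
$|\mathbf z_\ell|\le C\alpha^{\ell-1}\|f\|_{H^\theta(\Omega)}$, and hence
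$|\mathbf z|\le C\|f\|_{H^\theta(\Omega)}$.

The matrix $\widehat\Acal$ is invertible, since $\|\Acal^{-1}\|_2\le C_2$.
Applying Lemma~\ref{lem:stab} to
$\Acal(\widehat{\mathbf z}-\mathbf z)
=(\Acal-\widehat\Acal)\widehat{\mathbf z}$, we find
\[
|\widehat{\mathbf z}-\mathbf z|+\|\widehat s_L-s_L\|_{L^2(\Omega)}
\le C_2\varepsilon|\widehat{\mathbf z}|.
\]
As $C_2\varepsilon\le1/2$, this implies first
$|\widehat{\mathbf z}|\le2|\mathbf z|$ and then
$\|\widehat s_L-s_L\|_{L^2(\Omega)}\le C\varepsilon\|f\|_{H^\theta(\Omega)}$.
\end{proof}

The samplet transform is orthogonal and commutes with $\Dcal$. The theorem
therefore applies to samplet compression, with $\varepsilon$ the spectral norm
of the scaled compression error.

In \cite[Theorem 4.6]{AKMW}, the estimate is stated, for $\widehat\Acal$
sufficiently close to $\Acal$, with $\varepsilon$ replaced by
\[
\varepsilon_F:=\sqrt L\,\|\Acal-\widehat\Acal\|_F/\|\Acal\|_F.
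\]
If the constant may depend on $L$, that statement follows from
Theorem~\ref{thm:error}, because $\varepsilon\le\|\Acal\|_F\,\varepsilon_F$.
It also follows if the required closeness may depend on $L$, by demanding
$\varepsilon\le\alpha^L$. The version that is uniform in $L$ rests on the claim
$\cond_2(\Acal)\sim\cond_F(\Acal)\sim1$, which is made without proof in the
second half of \cite[Corollary 3.2]{AKMW}. Both this claim and the uniform
version are false.

\begin{proposition}\label{prop:counter}
We have $\cond_F(\Acal)\ge N_L$ and $\cond_2(\Acal)\ge c\sqrt L$. Moreover,
for $f\equiv1$ and all large $L$, there is a block lower triangular matrix
$\widehat\Acal$ with
\[
\|\Acal-\widehat\Acal\|_F\le CL^{-1/2},\qquad
\varepsilon_F\le C\mu^{dL/2},\qquad
\|f-\widehat s_L\|_{L^2(\Omega)}\ge c/L.
\]
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
$\cond_F(\Acal)\ge\operatorname{tr}(\Acal\Acal^{-1})\ge N_L$. Now let
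$f\equiv1$ and $\Acal\mathbf z=\mathbf b$. A comparison of volumes shows
$N_\ell\sim h_\ell^{-d}$, so
$|\mathbf b|^2=\sum_\ell\delta_\ell^dN_\ell\sim L$. We saw in the previous
proof that $|\mathbf z|\le C$, whence $\|\Acal\|_2\ge c\sqrt L$. Together with
$\|\Acal^{-1}\|_2\ge\|\Acal_{1,1}^{-1}\|_2\ge c$, this proves the second bound.

The block $\mathbf z_1\ne0$ does not depend on $L$. Let $\mathbf u$ have the
first block $\mathbf z_1/|\mathbf z_1|^2$ and zeros elsewhere, and put
$\widehat\Acal:=\Acal+L^{-1}\mathbf b\mathbf u^\intercal$. Then
$\|\Acal-\widehat\Acal\|_F\le CL^{-1/2}$, so $\widehat\Acal$ is invertible for
large $L$. The diagonal entries of $\Acal$ equal $1$, which gives
$\|\Acal\|_F^2\ge N_L\ge c\mu^{-dL}$ and thus the bound on $\varepsilon_F$.
Finally, $\widehat\Acal\mathbf z=(1+1/L)\mathbf b$ implies
$\widehat s_L=\frac{L}{L+1}s_L$, and therefore
\[
\|f-\widehat s_L\|_{L^2(\Omega)}
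\ge\frac{\|f\|_{L^2(\Omega)}}{L+1}-C\alpha^L\ge\frac cL
\]
for large $L$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Both eigenvalue bounds for scaled Mat\'ern kernels follow from the pointwise
comparison \eqref{eq:weights} between the kernel and its tapered version, whose
matrix is the identity. This proves \cite[Theorem 3.1]{AKMW} in every dimension
and for every real $\theta>d/2$, and shows that the diagonal blocks of the
multiscale system are uniformly well conditioned. The scaled system as a whole
is not, but its inverse is bounded uniformly in the number of levels whenever
the recursion \eqref{eq:contraction} contracts. This suffices to control the
error of a perturbed system by the spectral norm of the perturbation.

\end{document}
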